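# A Nucleation Threshold for Merging Regularly Seeded Local Regions in Density Estimation

Claude

*Autonomous unpublished manuscript*

The GLEAM density estimator starts from $Q$ small Local Regions (LRs) and merges neighbors whenever the standard deviation of their union is at most the sum of their standard deviations. This article asks how large $Q$ can be before merging stops working. We take $n$ independent samples from a positive, $C^2$, nondegenerate log-concave density on a compact interval. The seeds are $Q=O(n/\log^5 n)$ intervals of comparable probability, chosen independently of the sample. For every merge order, the threshold has order $n^{1/5}(\log n)^{4/5}$. Below a small multiple of it, one region remains with high probability. Above a large multiple, a positive fraction of the seeds are never merged, and the interior squared error of the Epanechnikov estimate rises from $O_P(n^{-4/5})$ to at least order $(Q/n)^{1/5}$. With high probability no intermediate number of regions occurs, even at the threshold. The logarithmic factor comes from nucleation: one rare region grows large by chance and then absorbs all the others. Finally, a small tolerance in the merge test removes the threshold and recovers the number of well-separated smooth log-concave components.

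**Key Words and Phrases:** Local regions, agglomerative merging, mode estimation, metastability

## 1. INTRODUCTION

A kernel density estimator (KDE) with one bandwidth oversmooths a density whose modes are far apart. The GLEAM framework of Boedihardjo et al. [2014] therefore partitions the data into LRs, intended to hold one mode each, and gives each LR its own bandwidth. The LRs are built in two phases. *Seeding* produces many small regions. *Regularization* then merges neighboring regions $A$ and $B$ while

$$\hat\sigma_{A\cup B}\le \hat\sigma_A+\hat\sigma_B, \tag{1}$$

where $\hat\sigma$ is the sample standard deviation. The number of surviving regions estimates the number of modes. The authors recommend using as many seeds as resources allow, and rely on regularization to remove the surplus.

Does regularization remove the surplus, however many seeds there are? The question is delicate because the uniform distribution satisfies the population form of (1) with equality. A smooth density is nearly uniform on short intervals, so the first merges are decided by a very weak signal.

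The following heuristic anticipates the answer. Put $\varepsilon=(n/Q^5)^{1/2}$. Measured in units of its noise, the test between one seed and a region of $k$ seeds has signal of order $\varepsilon k^2$. Once $Q\gg n^{1/5}$, a test between two seeds is a coin toss. However, a region of about $\varepsilon^{-1/2}$ seeds has enough signal to absorb its neighbors. Such a region forms by chance with probability exponentially small in its size, and it has about $Q$ places in which to form. Setting $\varepsilon^{-1/2}\asymp\log Q$ suggests the threshold

$$Q_*=n^{1/5}(\log n)^{4/5}.$$

We prove that this order is correct. Our results concern positive $C^2$ densities on compact intervals and $Q=O(n/\log^5n)$ seed intervals of comparable probability, chosen independently of the sample. Statements about the final partition hold with high probability, simultaneously for all merge orders. The contributions are as follows:

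1. *Order of the threshold.* For nondegenerate log-concave densities, $Q\le c_*Q_*$ seeds collapse to one region (Theorem 5.1). For every density considered, $Q\ge C_*Q_*$ seeds jam: a positive fraction are never merged (Theorem 5.2).
2. *An all-or-nothing law.* For nondegenerate log-concave densities, the number of final regions is either one or of order $Q$, including when $Q\asymp Q_*$ (Theorem 5.3).
3. *The cost of jamming.* With the Epanechnikov kernel, the interior integrated squared error is $O_P(n^{-4/5})$ after collapse. After jamming it is at least of order $(Q/n)^{1/5}\ge n^{-4/25}$ in probability (Theorem 5.4).
4. *A corrected rule.* A tolerance computed from statistics that GLEAM already stores recovers well-separated log-concave components over the whole range of $Q$ (Theorem 6.1).

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 studies the merge test, and Section 5 determines the outcome of merging. Section 6 gives the corrected rule, and Section 7 concludes.

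## 2. BACKGROUND

Let $z_1,\dots,z_n$ be independent samples from a density $f$ on $[0,1]$, with distribution function $F$ and empirical distribution function $F_n$. For an interval $I$, let $|I|$ be its length and $P_I$ its probability. Let $\mu_I,\sigma_I$ be the conditional mean and standard deviation on $I$. Let $n_I$ and $\hat\sigma_I$ be the number and standard deviation (with divisor $n_I$) of the samples in $I$.

*Definition 2.1 (Cells and Runs).* The seeds are $Q$ intervals that partition $[0,1]$, called *cells*. A *run* $I$ is a union of $\#I$ consecutive cells. Two adjacent runs *pass* if they satisfy (1), and *fail* otherwise.

*Definition 2.2 (Outcome).* Start from the cells and merge adjacent passing regions, one pair at a time, in any order. The order may depend on the data. The resulting partition is an *outcome* if no region passes with its nearest neighbor, meaning the adjacent region whose sample mean is closest.

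This definition covers GLEAM's closest-pair-first order. It also covers procedures that continue until no adjacent pair passes.

*Definition 2.3 (LR-Based KDE).* For an outcome and a kernel $K$, with $K_h=K(\cdot/h)/h$, the estimate is

$$\hat f(x)=\frac1n\sum_{I}\sum_{z_i\in I}K_{h_I}(x-z_i),\qquad h_I=C_K\,\hat\sigma_I\,n_I^{-1/5},$$

where $I$ ranges over the regions and $C_K>0$ is the constant of Scott's Rule.

*Assumptions.* We always assume (A1) and (A3), and say when (A2) is used.

- **(A1)** $f$ is positive and $C^2$ on $[0,1]$.
- **(A2)** $\phi=\log f$ is concave, and $\phi'$ and $\phi''$ have no common zero.
- **(A3)** $Q=O(n/\log^5n)$. The cells are deterministic, and each has probability between $1/(\Lambda Q)$ and $\Lambda/Q$ for a fixed $\Lambda\geq1$.

Truncated normal and truncated exponential densities satisfy (A2). Equal-width cells and quantile cells satisfy (A3). By conditioning, cells computed from an independent earlier part of a stream are also allowed, provided they obey the same bounds.

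The letters $c,C$ denote positive constants that depend on $f$ and the constants in (A3), and may change from line to line. We write $\asymp$ for equality up to such constants, and "w.h.p." for "with probability tending to one." For every run,

$$|I|\asymp P_I\asymp\sigma_I\asymp\#I/Q.$$

## 3. RELATED WORK

### 3.1. Merging Procedures

Rule (1) is taken from Boedihardjo et al. [2014], who motivate it heuristically and analyze their estimator with the number of regions held constant. We know of no earlier analysis of the partition that the rule produces.

Other univariate merging procedures have been analyzed. Radchenko and Mukherjee [2017] study the large-sample behavior of the merges in convex clustering. Großwendt et al. [2019] prove a constant approximation ratio for Ward's method on the line. Both methods build a full hierarchy, so neither can jam. Vardakas et al. [2023] merge an initial overclustering by means of unimodality tests. Calibrating a merge test by a deviation bound, as we do in Section 6, is the idea of statistical region merging [Nock and Nielsen 2004].

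### 3.2. Modes, Truncated Variances, and Nucleation

The bandwidth at which a KDE acquires spurious modes has order $n^{-1/5}$ [Mammen et al. 1992]. This is also the cell width at which individual merge tests become uninformative. Our results show that the merging process keeps working at widths smaller by a factor of order $(\log n)^{4/5}$, and no further. Sain and Scott [1996] study estimators whose bandwidth is constant on bins.

Chen [2013] studies the monotonicity of truncated variances under log-concavity. Our Lemma 4.1 uses the classical two-crossing comparison of variances; see Yu [2010].

The idea that a rare critical droplet determines a threshold comes from bootstrap percolation [Aizenman and Lebowitz 1988; Holroyd 2003]. Those results do not apply here directly. Our merge tests are strongly dependent, and a region that passes with a neighbor may fail with it after growing. Lemma 4.3 is a small-ball estimate for integrated Brownian motion, of the kind studied by Khoshnevisan and Shi [1998].

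## 4. PROPERTIES OF THE MERGE TEST

For adjacent runs $A,B$, put $j=\min(\#A,\#B)$ and $k=\#A+\#B$, and define

$$T=\sqrt{nQ}\,(\hat\sigma_A+\hat\sigma_B-\hat\sigma_{A\cup B}),\qquad d=\sqrt{nQ}\,(\sigma_A+\sigma_B-\sigma_{A\cup B}).$$

The pair passes exactly when $T\ge0$. This section estimates $d$ and approximates $T-d$ by a Gaussian process. It then identifies noise configurations that force merging and configurations that prevent it.

### 4.1. Population Margin

**LEMMA 4.1 (POPULATION MARGIN).** *We have $|d|\le C\varepsilon jk^2$. If $f$ is log-concave, then $d\ge0$. Under (A2), $d\ge c\,\varepsilon jk^2$.*

PROOF. For $x<y$, let $P$, $\mu$ and $V=s^2$ be the probability, conditional mean and conditional variance of $[x,y]$. Put $u=\mu-x$ and $v=y-\mu$. Differentiation gives

$$\mu_x=\frac{f(x)u}{P},\qquad V_x=-\frac{f(x)(u^2-V)}{P},\qquad V_y=\frac{f(y)(v^2-V)}{P},$$

and $V_{xy}=f(x)f(y)P^{-2}\big((u-v)^2-2V\big)$. Since $s_{xy}=V_{xy}/(2s)-V_xV_y/(4s^3)$,

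$$s_{xy}=\frac{f(x)f(y)}{4P^2s^3}\,\Phi,\qquad \Phi=(uv-3V)(uv+V)+V(u-v)^2. \tag{2}$$

Let $y-x=2\ell$. Put $\lambda=\ell\phi'$ and $\nu=\ell^2\phi''$, both evaluated at the midpoint. Rescaled to $[-1,1]$, the conditional density is proportional to $1+\lambda t+(\lambda^2+\nu)t^2/2+o(\ell^2)$, uniformly in the midpoint. Its mean is $\lambda/3+o(\ell^2)$ and its variance is $1/3-\lambda^2/15+2\nu/45+o(\ell^2)$. Hence

$$\Phi=\tfrac4{45}\,\ell^6\big(3\phi'^2-2\phi''+o(1)\big).$$

Thus $s_{xy}/(y-x)$ extends continuously to the diagonal, where it is a positive multiple of $3\phi'^2-2\phi''$. In particular, it is bounded.

Now let $f$ be log-concave. We claim that $uv\ge3V$, with equality only if $f$ is constant on $[x,y]$. Rescale to $[-1,1]$, so that $uv=1-\mu^2$, and let $g$ be the conditional density. Choose $g_\lambda\propto e^{\lambda t}$ with the same mean as $g$. If $g\ne g_\lambda$, then $\{g>g_\lambda\}$ is an interval, with endpoints $t_1,t_2$. Integrating $(g-g_\lambda)(t-t_1)(t-t_2)\le0$ shows that $V<V_\lambda$, the variance of $g_\lambda$.

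Next, integrating the derivative of $(1-t^2)(t-\mu)g_\lambda(t)$ gives

$$1-\mu^2-3V_\lambda=\lambda\operatorname{Cov}_\lambda(t,t^2)=\operatorname{Cov}_\lambda\big(\lambda|t|\tanh(\lambda|t|),\,t^2\big).$$

For $\lambda\ne0$, both arguments of the last covariance strictly increase with $|t|$, so it is positive. This proves the claim.

By (2), $s_{xy}\ge0$ for log-concave $f$. Under (A2), $f$ is constant on no interval and $3\phi'^2-2\phi''>0$, so compactness gives $s_{xy}\ge c(y-x)$.

Finally, let $A=[a,b]$ and $B=[b,e]$. Since $s(b,b)=0$,

$$\sigma_A+\sigma_B-\sigma_{A\cup B}=\int_a^b\!\!\int_b^e s_{xy}\,dy\,dx.$$

The integral of $y-x$ over this rectangle is $|A||B|(|A|+|B|)/2\asymp jk^2/Q^3$. Multiplying by $\sqrt{nQ}$ gives all three assertions. □

### 4.2. Sampling Error

For a run $I$, let $I^*\subset[0,Q]$ be its image under $x\mapsto QF(x)$. The images of the cells have lengths in $[1/\Lambda,\Lambda]$. For an interval $J$, let $\Pi_J$ be the polynomial $(3t^2-1)/2$ transported affinely from $[-1,1]$ to $J$, and set to zero outside $J$.

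For a standard Brownian motion $W$, define

$$G(A,B)=\int\big(\Pi_{A^*}+\Pi_{B^*}-\Pi_{(A\cup B)^*}\big)\,dW.$$

Let $R_i$ be the oscillation of $W$ on the image of cell $i$. The $R_i$ are independent, and $\Pr(R_i>x)\le4e^{-x^2/(8\Lambda)}$.

We repeatedly use the following consequence of integration by parts, valid for every quadratic $q$:

$$\Big|\int_Jq\,dH\Big|\le C\sup_J|q|\cdot\operatorname{osc}_JH. \tag{3}$$

**LEMMA 4.2 (SAMPLING ERROR).** *The sample and $W$ can be coupled so that the following hold w.h.p. Uniformly over runs, $n_I\sim nP_I$ and $\hat\sigma_I\sim\sigma_I$. Uniformly over adjacent runs $A,B$, with common endpoint $b$,*

$$|T-d|\le C\sqrt{j\log n}, \tag{4}$$

$$|T-d|\le Cj\max_{i\in A\cup B}R_i+o(1/\log n), \tag{5}$$

$$T-d=\frac{G(A,B)}{\sqrt{12}\,f(b)}+o(1/\log n)\quad\text{if } Q\ge n^{1/6}\text{ and }k\le\log^2n. \tag{6}$$

PROOF. Bernstein's inequality and a union bound over a grid of mesh $1/n$ show that, w.h.p.,

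$$\omega_I:=\operatorname{osc}_I(F_n-F)\le C\sqrt{|I|\log n/n}\quad\text{whenever }|I|\ge(\log n)/n. \tag{7}$$

For a run $I$ and $r=0,1,2$, put

$$e_r=P_I^{-1}\int_I\big((z-\mu_I)/\sigma_I\big)^r\,d(F_n-F).$$

By (3) and (7), $e_r=O(\omega_I/|I|)=o(1)$. Moreover,

$$\frac{n_I}{nP_I}=1+e_0,\qquad \frac{\hat\sigma_I^2}{\sigma_I^2}=\frac{1+e_2}{1+e_0}-\frac{e_1^2}{(1+e_0)^2}.$$

This gives the first assertion. A Taylor expansion, with remainder $O(\omega_I^2/|I|)$, also gives

$$\hat\sigma_I-\sigma_I=\int_I\psi_I\,d(F_n-F)+O\Big(\frac{\log n}{n}\Big),\qquad \psi_I(z)=\frac{(z-\mu_I)^2-\sigma_I^2}{2\sigma_IP_I}.$$

Let $\Psi=\psi_A1_A+\psi_B1_B-\psi_{A\cup B}1_{A\cup B}$ and $\eta=\sqrt{Q/n}\,\log n$. By (A3), $\eta=o(1/\log n)$. We have

$$T-d=\sqrt{nQ}\int\Psi\,d(F_n-F)+O(\eta). \tag{8}$$

Suppose by symmetry that $\#A\le\#B$. On $A$, the function $\Psi$ is a quadratic bounded by $C$. The quantities $P_I,\mu_I,\sigma_I$ have bounded derivatives with respect to the endpoints of $I$. For $z\in I$, the corresponding derivatives of $\psi_I(z)$ are therefore $O(1/|I|)$. Hence, on $B$, the function $\Psi$ is a quadratic bounded by $Cj/k$. Now (3), (7) and (8) give (4).

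The theorem of Komlós et al. [1975] provides a Brownian bridge $\beta_n$ such that, w.h.p.,

$$\sup\big|\sqrt n(F_n-F)-\beta_n\circ F\big|\le C\log n/\sqrt n.$$

Write $\sqrt Q\,\beta_n(u)=W(Qu)-uW(Q)$. Since $\int\Psi\,dF=0$, (3) turns (8) into

$$T-d=\int\Psi(z)\,dW(QF(z))+O(\eta).$$

The integral is at most $C\big(\operatorname{osc}_{A^*}W+(j/k)\operatorname{osc}_{B^*}W\big)$ in absolute value, which gives (5).

For (6), note that $f=f(b)(1+O(k/Q))$ on $A\cup B$. So for $I\in\{A,B,A\cup B\}$ and $z\in I$,

$$\psi_I(z)=\frac{\Pi_{I^*}(QF(z))}{\sqrt{12}\,f(b)}+O(k/Q).$$

The last integral therefore differs from $G(A,B)/(\sqrt{12}f(b))$ by a centered Gaussian variable with standard deviation $O(k^{3/2}/Q)$. There are at most $n^3$ pairs. W.h.p. all these differences are $O(k^{3/2}\sqrt{\log n}/Q)$, which is $o(1/\log n)$ in the stated range. □

If $Q/n^{1/5}\to\infty$, then $d\to0$ for two adjacent cells. By (6), such a pair passes with probability tending to $1/2$.

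### 4.3. Nuclei

A run of $m$ cells contains about $m^3/6$ possible tests. The next lemma makes the noise favor all of them at a cost that is only exponential in $m$.

**LEMMA 4.3 (NUCLEUS).** *There is $p=p(\Lambda)\in(0,1)$ such that the following holds for every sufficiently large constant $\Gamma$. For each run $N$ of $m$ cells there is an event $E_N$, determined by the increments of $W$ on $N^*$, with $\Pr(E_N)\ge p^m$. On $E_N$, every cell of $N$ has $R_i\le\Gamma$, and all adjacent runs $A,B\subset N$ have $G(A,B)\ge9/(\Lambda m)$.*

PROOF. Let $N^*$ begin at $w_0$, and put $U(w)=\int_{w_0}^w(W(t)-W(w_0))\,dt$. For $J=[w,w']\subset N^*$, two integrations by parts give

$$\int\Pi_J\,dW=U'(w')-U'(w)-\frac{6}{|J|}\big(U(w)+U(w')\big)+\frac{12}{|J|^2}\int_JU.$$

Let $A^*=[w_1,w_2]$ and $B^*=[w_2,w_3]$ have lengths $\alpha$ and $\beta$, and put $\gamma=\alpha+\beta$. The terms in $U'$ cancel, leaving

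$$\begin{aligned}G(A,B)={}&12(\alpha^{-2}-\gamma^{-2})\int_{A^*}U+12(\beta^{-2}-\gamma^{-2})\int_{B^*}U\\&-6(\alpha^{-1}-\gamma^{-1})U(w_1)-6(\alpha^{-1}+\beta^{-1})U(w_2)-6(\beta^{-1}-\gamma^{-1})U(w_3).\end{aligned}\tag{9}$$

Let $E_N$ be the event that every cell image $J=[w,w']$ in $N^*$ satisfies

$$U(w')\in[-1,0],\qquad|U'(w')|\le1,\qquad\int_JU\ge|J|,\qquad\operatorname{osc}_JW\le\Gamma.$$

On $E_N$, all five terms of (9) are nonnegative. If $\alpha\le\beta$, the first is at least $9/\alpha\ge9/(\Lambda m)$. The case $\beta\le\alpha$ is symmetric.

To bound the probability, reveal the cells from left to right. If the conditions hold so far, then $(U(w),U'(w))\in[-1,0]\times[-1,1]$. Given the past, $(U'(w'),U(w'),\int_JU)$ is a nondegenerate Gaussian vector. Its law depends continuously on $(U(w),U'(w),|J|)$, which ranges over a compact set.

The first three conditions therefore have conditional probability at least some $2p>0$. For large $\Gamma$, the fourth fails with probability at most $p$. Each cell thus contributes a factor of at least $p$. □

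### 4.4. Blockers

*Definition 4.1 (Blocker).* A cell $B$ is a *blocker* if $G(A,B)\le-1$ for every run $A$ adjacent to it, on either side.

A concentration of noise at the center of a cell tends to make it a blocker. The difficulty is that the definition involves the noise in every other cell. We control that dependence with the covering argument of the Hardy–Littlewood maximal inequality.

**LEMMA 4.4 (ABUNDANCE OF BLOCKERS).** *There are $\rho>0$ and $m_0$, depending only on $\Lambda$, such that each run of $m\ge m_0$ cells contains at least $\rho m$ blockers with probability at least $1-e^{-\rho m}$.*

PROOF. Set $R_i=0$ for indices outside $1,\dots,Q$. Fix $\lambda\ge2$ such that $\mathbb E e^{R_i}\le e^{\lambda-2}$ for all $i$.

*Step 1: a sufficient condition.* Call a cell $B$ *peaked* if, for every quadratic $q$,

$$\Big|\int_{B^*}q\,dW-Hq(w_B)\Big|\le\sup_{B^*}|q|.$$

Here $w_B$ is the midpoint of $B^*$, and $H$ is a constant chosen below. The functional $q\mapsto\int_{B^*}q\,dW$ is a nondegenerate Gaussian vector in a three-dimensional space. By Brownian scaling, each cell is peaked with probability at least some $p_1=p_1(H,\Lambda)>0$.

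Let $A$ be a run of $r$ cells adjacent to $B$. On $B^*$, the integrand of $G(A,B)$ is a quadratic bounded by $3/2$. Its value at $w_B$ is $-\frac32\theta^2$, where

$$\theta=|A^*|/(|A^*|+|B^*|)\ge(1+\Lambda^2)^{-1}.$$

On $A^*$, the integrand is a quadratic bounded by $C/r$, with $C$ depending only on $\Lambda$. For a peaked cell, (3) therefore gives

$$G(A,B)\le-\frac{3H}{2(1+\Lambda^2)^2}+\frac32+\frac Cr\sum_{i\in A}R_i.$$

Choose $H$ so large that a peaked cell is a blocker whenever

$$\sum_{i\in A}R_i\le(3\lambda+1)\,\#A\quad\text{for every adjacent run }A. \tag{10}$$

*Step 2: good and calm blocks.* Fix an integer $\ell\geq1$ such that $\delta:=e^{-2(2\ell+1)}\le p_1/96$. Tile the integers by blocks of $2\ell+1$ indices, so that blocks $1,\dots,\nu$ lie in the given run, where $\nu=\lfloor m/(2\ell+1)\rfloor$.

Call a block *good* if its central cell is peaked and $\sum_{i\in A}R_i\le\lambda\#A$ for every run $A$ within the block that is adjacent to that cell. The blocks $1,\dots,\nu$ are good independently, each with probability at least

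$$p_1\Big(1-2\sum_{r\ge1}e^{-2r}\Big)\ge p_1/2.$$

For each block $t$, let $Y_t$ be the positive part of $\sum_{i\in\text{block }t}R_i-\lambda(2\ell+1)$. These variables are independent, and $\mathbb E e^{Y_t}\le1+\delta$. Call block $t$ *calm* if, for all $s\ge1$,

$$Y_{t+1}+\dots+Y_{t+s}\le s\quad\text{and}\quad Y_{t-1}+\dots+Y_{t-s}\le s.$$

The central cell of a good and calm block satisfies (10). For $r=\#A\le\ell$, this follows from goodness. Otherwise $A$ meets $s$ further blocks, with $s(2\ell+1)\le2r$. Its sum is then at most $\lambda\ell+2\lambda r+s\le(3\lambda+1)r$. So that central cell is a blocker.

*Step 3: counting.* By Chernoff's bound, at least $p_1\nu/4$ of the $\nu$ blocks are good, except with probability $e^{-p_1\nu/16}$.

A given calmness inequality fails with probability at most $e^{-s}(1+\delta)^s\le e^{-s/2}$. Hence, except with probability $C\nu e^{-\nu/2}$, none of the $\nu$ blocks violates an inequality with $s>\nu$.

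Now consider violations to the right with $s\le\nu$. Take the leftmost violating block $t$, charge blocks $t,\dots,t+s-1$ to its sum, and repeat from block $t+s$. The sums used involve disjoint sets of variables, and each exceeds the number of blocks charged to it. Violations to the left are treated in the same way. Thus at most $2\sum_{-\nu<t\le2\nu}Y_t$ blocks have a violation with $s\le\nu$. Finally,

$$\Pr\Big(\sum_{-\nu<t\le2\nu}Y_t>p_1\nu/16\Big)\le e^{-p_1\nu/16+3\nu\delta}\le e^{-p_1\nu/32}.$$

Outside these exceptional events, at least $p_1\nu/8$ blocks are both good and calm. Since $\nu$ is proportional to $m$, the lemma follows. □

## 5. OUTCOME OF REGULARIZATION

We work on the event of Lemma 4.2. Put $M=\lceil\log^{3/2}n\rceil$, and note that

$$\varepsilon\log^2n=(Q_*/Q)^{5/2}.$$

Two observations are used throughout.

**(O1)** Suppose all adjacent runs inside a run $N$ pass. Then every outcome has a region that meets $N$ and has at least $\#N/4$ cells. Indeed, if three consecutive regions lay inside $N$, the middle one would pass with its nearest neighbor. So $N$ meets at most four regions.

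**(O2)** Suppose (A2) holds and $Q=O(Q_*)$. Then every pair with $k\ge M$ passes, for large $n$. Indeed, Lemma 4.1 gives $d\ge cj\log n$, which exceeds the error in (4).

### 5.1. Collapse

Below the threshold, a nucleus appears somewhere in quiet surroundings. The region it creates can pass with any neighbor.

**LEMMA 5.1 (EXISTENCE OF A NUCLEUS).** *Let $Q\ge n^{1/6}$ and $m=\lfloor\log n/(10\log(e/p))\rfloor$. For a sufficiently large constant $\Gamma$, w.h.p. there is a run $N$ of $m$ cells such that $E_N$ holds and every cell at distance $r\le M$ from $N$ satisfies*

$$R_i\le\Gamma(1+r/m). \tag{11}$$

*Distance is counted in cells and is zero inside $N$. If $f$ is log-concave, then every outcome has a region of at least $m/4$ cells that meets $N$.*

PROOF. Take $\Gamma$ so large that $\Pr(R_i>\Gamma y)\le e^{-y}/2$ for all $y\ge1$. For a fixed $N$, the conditions (11) outside $N$ are independent of $E_N$. They hold with probability at least

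$$\prod_{r\ge1}\big(1-\tfrac12e^{-1-r/m}\big)^2\ge e^{-m}.$$

So each candidate succeeds with probability at least $(p/e)^m\ge n^{-1/10}$. There are $\lfloor Q/(m+2M)\rfloor\gg n^{1/10}$ candidates with disjoint neighborhoods. They are independent, so w.h.p. one succeeds.

If $f$ is log-concave, then $d\ge0$. By (6) and Lemma 4.3, all adjacent runs in $N$ have $T\ge c/m-o(1/\log n)>0$. Apply (O1). □

**THEOREM 5.1 (COLLAPSE).** *Assume (A1)–(A3). There is $c_*>0$ such that, if $Q\le c_*Q_*$, then w.h.p. every outcome consists of one region.*

PROOF. If $Q<n^{1/6}$, then $\varepsilon>n^{1/12}$, and every pair passes by Lemma 4.1 and (4).

Otherwise, take $N$ and $m$ from Lemma 5.1. Given an outcome, let $A$ be a region of at least $m/4$ cells that meets $N$. Suppose that $A$ has a neighbor $B$. If $k\ge M$, the pair passes by (O2).

If $k<M$, every cell of $A\cup B$ is within distance $k$ of $N$. Since $k\ge m/4$, (11) gives $\max_{i\in A\cup B}R_i\le5\Gamma k/m$. By Lemma 4.1 and (5),

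$$T\ge c\,\varepsilon jk^2-C\Gamma\frac{jk}{m}-o(1)\ge\frac{jk}{m}\Big(\frac{c\,\varepsilon m^2}{4}-C\Gamma\Big)-o(1).$$

Here $jk/m\ge1/4$, and $\varepsilon m^2\ge c\,c_*^{-5/2}$. For small enough $c_*$, we obtain $T>0$.

Thus $A$ passes with every neighbor it has. In an outcome, this means that it has none. □

### 5.2. Jamming

Above the threshold, blockers occur so often that no region becomes large enough to overcome one. Given $m$, call a run $S$ *guarded* if every run of $m$ cells in $S$ contains at least $\rho m$ blockers.

**LEMMA 5.2 (SURVIVAL OF BLOCKERS).** *There is $\kappa>0$ with the following property for large $n$. Suppose $Q\ge n^{1/6}$, $m\le M$ and $\varepsilon m^2\le\kappa$, and let $S$ be guarded. Then no region contained in $S$ and created by a merge contains a blocker.*

PROOF. By Lemma 4.1 and (6), a blocker and an adjacent run of at most $m$ cells have

$$T\le C\varepsilon(m+1)^2-c+o(1).$$

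This is negative if $\kappa$ is small, so the pair fails.

Consider the first merge that creates a region inside $S$ containing a blocker. One of its two parts is the blocker itself. The other is either a single cell or a run in $S$ with no blockers. In both cases it has at most $m$ cells, so the pair fails. This is a contradiction. □

**THEOREM 5.2 (JAMMING).** *Assume (A1) and (A3). There is $C_*$ such that, if $Q\ge C_*Q_*$, then w.h.p. every outcome has at least $cQ$ unmerged cells and no region of more than $C\log n$ cells. If $f$ is log-concave, the largest region also has at least $c\log n$ cells.*

PROOF. Take $m=\lceil(2/\rho)\log n\rceil$. By Lemma 4.4, the whole interval is guarded with probability at least $1-Q/n^2$. For large $C_*$, we have $\varepsilon m^2\le\kappa$, so no blocker is ever merged.

There are at least $\rho m\lfloor Q/m\rfloor\ge\rho Q/2$ blockers. Every other region is free of blockers and so has fewer than $m$ cells. The last assertion follows from Lemma 5.1. □

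### 5.3. The Critical Window

The constants $c_*$ and $C_*$ do not match. Between them, the outcome still takes one of the two extreme forms.

**THEOREM 5.3 (ALL OR NOTHING).** *Assume (A1)–(A3). W.h.p. every outcome either consists of one region or has at least $cQ$ unmerged cells.*

PROOF. By Theorems 5.1 and 5.2, we may assume $c_*Q_*\le Q\le C_*Q_*$. Put $m=\lfloor\sqrt{\kappa/\varepsilon}\rfloor\asymp\log n$.

Take $\lfloor Q/(3M)\rfloor$ disjoint runs $S$ of $3M$ cells. Each is guarded with probability at least $1-3Me^{-\rho m}=1-o(1)$. By Markov's inequality, w.h.p. at least half of them are guarded.

Consider an outcome with more than one region. By (O2), each of its regions has fewer than $M$ cells. A region that meets the middle third of $S$ is therefore contained in $S$. If $S$ is guarded, Lemma 5.2 shows that all blockers in its middle third are unmerged. There are at least $\rho m\lfloor M/m\rfloor\ge\rho M/2$ of them. Summing over the guarded runs gives at least $\rho Q/13$ unmerged cells for large $n$. □

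### 5.4. Effect on the Density Estimate

A jammed outcome contains regions of different sizes, so its bandwidth has many jumps. Each jump creates a local error of constant height. To exclude boundary effects, we use

$$\mathrm{ISE}=\int_{1/4}^{3/4}(\hat f-f)^2.$$

**THEOREM 5.4 (ESTIMATION ERROR).** *Let $K(t)=\frac34(1-t^2)_+$. Under the hypotheses of Theorem 5.1, $\mathrm{ISE}=O_P(n^{-4/5})$. Under (A1), (A3) and $Q\ge C_*Q_*$, for each $\delta>0$ there is $c_\delta>0$ such that, for large $n$, with probability at least $1-\delta$ every outcome has*

$$\mathrm{ISE}\ge c_\delta\,(Q/n)^{1/5}.$$

PROOF. After collapse there is one bandwidth $h$. W.h.p. it lies in $[h_1,2h_1]$ for a deterministic $h_1\asymp n^{-1/5}$. The smoothing bias on $[1/4,3/4]$ is $O(h_1^2)$. By Plancherel's identity, the squared $L^2$ norm of the stochastic error is at most

$$C\int\min\big(1,(h_1t)^{-2}\big)\,|\chi_n(t)-\chi(t)|^2\,dt,$$

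where $\chi_n$ and $\chi$ are the empirical and true characteristic functions. This has expectation $O(1/(nh_1))$, which proves the first assertion.

Now let $Q\ge C_*Q_*$, and put $h_0=Q^{-1}(Q/n)^{1/5}$. By Lemma 4.2, $h_I\asymp(\#I)^{4/5}h_0$. By Theorem 5.2 and (A3), all bandwidths are $o(1/Q)$. Fix $r$ so large that a region of at least $r$ cells has at least twice the bandwidth of any single cell.

Call a run of $L$ cells *mixed* if it contains a blocker and a run $N$ of $4r$ cells on which $E_N$ holds. By Lemmas 4.3 and 4.4, we can choose a constant $L=L(\delta)$ so that each run is mixed with probability at least $1-\delta/4$. Take order $Q/L$ disjoint runs of $L$ cells in $[1/3,2/3]$. By Markov's inequality, at least half are mixed with probability at least $1-\delta/2$.

In a mixed run, the blocker is unmerged, as shown in the proof of Theorem 5.2. All adjacent runs in $N$ pass, by (6) and because $\varepsilon\to0$. So by (O1), some region of at least $r$ cells meets $N$. It follows that at some region boundary $b$ in the mixed run, the two bandwidths differ by a factor of at least $2^{1/L}$.

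Let $h_-$ and $h_+$ be the bandwidths to the left and right of $b$, and let $h$ be the smaller. For $|x-b|\le h$, only those two regions contribute to $\hat f(x)$. By (3) and (7), replacing $F_n$ by $F$ in $\hat f(x)$ causes an error $O(\sqrt{\log n/(nh_0)})=o(1)$. Hence, uniformly,

$$\hat f(x)-f(x)=f(b)\int_{(x-b)/h_-}^{(x-b)/h_+}K(t)\,dt+o(1).$$

For $x-b\in[h/4,h/2]$, the integral has absolute value at least $K(1/2)(1-2^{-1/L})/4$. Each mixed run therefore contributes at least $c_\delta h_0$ to the ISE, on disjoint intervals. Summing gives $\mathrm{ISE}\ge c_\delta Qh_0$, after reducing $c_\delta$. □

## 6. A CORRECTED MERGE RULE

Jamming occurs because rule (1) accepts an arbitrarily small violation as evidence of a second mode. We replace it by

$$\hat\sigma_{A\cup B}\le\hat\sigma_A+\hat\sigma_B+\tau,\qquad \tau=\log n\cdot\min\Big(\frac{\hat\sigma_A}{\sqrt{n_A}},\frac{\hat\sigma_B}{\sqrt{n_B}}\Big). \tag{12}$$

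The tolerance uses only the count, sum and sum of squares stored for each LR. Each test still takes constant time.

*Assumptions for several modes.* Let $f$ be supported on a fixed number $r$ of disjoint compact intervals, called components. On each component, let $f$ be positive, $C^2$ and log-concave. Let $f_0$ be the minimum of $f$ on its support, and suppose every gap between components has length at least $1/f_0$. The cells partition the components and satisfy (A3). Regions on opposite sides of a gap count as adjacent.

**THEOREM 6.1 (RECOVERY OF COMPONENTS).** *Under these assumptions, w.h.p. every outcome of rule (12) consists of exactly the $r$ components. If each component also satisfies (A2), then Theorems 5.1–5.3 hold for the original rule (1), with "one region" replaced by "the $r$ components."*

PROOF. Condition on the number of samples in each component. W.h.p. these numbers are all of order $n$. Each component has order $Q$ cells, so the earlier results apply to it after rescaling. In particular, $\tau\asymp\log n\sqrt{j/(nQ)}$.

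Let $A$ and $B$ be runs in consecutive components. Put $\pi=n_A/(n_A+n_B)$, and let $\Delta\ge1/f_0$ be the distance between their sample means. Then

$$\hat\sigma_{A\cup B}^2-(\hat\sigma_A+\hat\sigma_B)^2=\pi(1-\pi)\Delta^2-(1-\pi)\hat\sigma_A^2-\pi\hat\sigma_B^2-2\hat\sigma_A\hat\sigma_B.$$

Since $\hat\sigma_A\le|A|/2$ and $(1-o(1))nf_0|A|\le n_A\le\pi n$, we have $\hat\sigma_A\le(1+o(1))\pi/(2f_0)$. Likewise, $\hat\sigma_B\le(1+o(1))(1-\pi)/(2f_0)$. The right side above is therefore at least

$$\big(\tfrac14-o(1)\big)\,\pi(1-\pi)/f_0^2\ge cj/Q.$$

The support is bounded, so $\hat\sigma_{A\cup B}-\hat\sigma_A-\hat\sigma_B\ge cj/Q$. By (A3), $\tau=o(j/Q)$. Thus neither rule ever merges across a gap.

Each component has length at most $1/f_0$. If it contains several regions, each of them has its nearest neighbor in that component. So an outcome restricts to an outcome on every component. This proves the assertion about rule (1).

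For rule (12), Lemma 4.1 and (4) show that every adjacent pair within a component satisfies

$$T+\sqrt{nQ}\,\tau\ge-C\sqrt{j\log n}+c\sqrt j\,\log n>0.$$

All such pairs pass, so each component ends as one region. □

## 7. CONCLUSION

For regular seeds and smooth, nondegenerate log-concave densities, GLEAM's regularization tolerates order $n^{1/5}(\log n)^{4/5}$ seeds and no more. Near that limit, individual tests between seeds are uninformative, and success comes from a rare nucleus. Beyond it, the number of regions reflects the number of seeds and no longer the number of modes. No choice of merge order avoids this, but the tolerance in (12) does.

The analysis has three limits. It treats interval seeds that are independent of the sample, so it does not cover GLEAM's online seeding on the same data. It requires the density to be bounded below on a compact support, which excludes untruncated Gaussian tails. Finally, it is asymptotic and determines only the order of the threshold. Whether a fixed merge order has a sharp threshold constant remains open.
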